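# Exact convexity and limit law of the feasible parameter set in errors-in-variables sparse linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input and the output of a linear system are both measured with bounded noise, the parameters compatible with the data form a set defined by bilinear constraints. In practice, this set is replaced by an outer polytope, which ignores that each noise sample enters several equations. We determine what is lost in this step, for independent noise with tight bounds. The two sets are *equal*, with probability tending to one, if and only if the model has no superfluous parameters and is the unique sparsest difference equation of the system. This uniqueness holds for every sparsity pattern and almost all coefficients. The proof rests on a limit theorem that does not require uniqueness. After $m$ measurements, the exact set has size $m^{-1/d}$, where $d$ is the number of terms of the sparsest equation, and its rescaled shape converges to an explicit Poisson set. Finally, we show that the log functional selects the structure on which the problem is convex, at any noise level, while the $\ell_1$-norm may fail even with unlimited data.

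*Keywords:* Errors-in-variables identification, set-membership estimation, sparse optimization, convex relaxation, Poisson approximation.

## 1. INTRODUCTION

Set-membership identification describes what an experiment reveals about a system when only bounds on the noise are trusted. Its central object is the feasible parameter set, which collects the models that the data do not falsify. Every guaranteed uncertainty region must contain this set. Its size is therefore a limit for all guaranteed methods, and its geometry determines how difficult they are to implement.

If the regressors are known exactly, the feasible set is a polytope, and much is known about its convergence, see Bai et al. (1998); Akçay (2004); Hespanhol and Aswani (2020). When the noise has a positive density at its bounds, the diameter after $m$ measurements is of order $1/m$ up to logarithms, see Li et al. (2024), and this order is optimal, see Zeng et al. (2025). Uncertain parameters are considered in Kitamura et al. (2005), and general convex noise sets in Xu and Li (2024).

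In the errors-in-variables (EIV) setting, unknown noise samples multiply unknown parameters. If each equation has its own noise, the feasible set is a polyhedron in each orthant, see Oettli and Prager (1964); Cerone (1993). In a dynamical system, however, consecutive equations share their noise samples, and that polyhedron is only an outer bound, see Veres and Norton (1991). Tighter approximations of the exact, non-convex set are developed in Cerone et al. (2012) through semidefinite programming, and in Casini et al. (2014) through sequences of linear programs (LPs).

Sparse EIV identification is built on the outer polyhedron. Fosson et al. (2020) minimize the $\ell_1$-norm over it. Fosson et al. (2021) minimize a concave log functional, prove variable selection consistency under coherence and small-noise conditions, and observe in simulations fewer false negatives than with the $\ell_1$-norm. A basic question lies behind these works: how much information does the polyhedron discard?

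This paper answers the question for long data records, and the answer depends on sparsity. Let $k$ be the number of non-zero parameters, and let $d\le k+1$ be the least number of terms in a difference equation satisfied by the system. We obtain three results.

1. The exact set, magnified by $m^{1/d}$, converges in distribution to an explicit random compact set. The outer bound does the same at the scale $m^{1/(k+1)}$ (Theorem 1).
2. The two sets coincide with probability tending to one precisely when the model has no superfluous parameters and is the unique sparsest equation (Theorem 2). This uniqueness is generic (Proposition 2).
3. Under the same uniqueness condition, the log functional finds the structure, for any noise level and any overestimation of the orders. On an explicit class of systems, the $\ell_1$-norm misses a significant parameter (Proposition 3).

Thus, after variable selection, LPs typically give the exact parameter bounds of the non-convex problem. We are not aware of an earlier exactness theorem or limit law for the dynamic EIV set. Poisson limits are classical for regression with bounded errors and exact regressors, see Smith (1994); Knight (2001). There, feasibility is checked one equation at a time. Here, the main task is to construct a single noise sequence that explains the whole record.

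Section 2 introduces the two sets and the assumptions. Section 3 proves the limit and exactness theorems. Section 4 treats variable selection and two examples, and Section 5 discusses the scope of the results.

## 2. PROBLEM STATEMENT

Let a single-input single-output system be described by

$$y_t=\sum_{p=1}^{n_a}a_py_{t-p}+\sum_{q=1}^{n_b}b_qu_{t-q},\qquad t\in\mathbb Z. \tag{1}$$

The true parameter vector is $\theta^\star=(a,b)\in\mathbb R^n$, with $n=n_a+n_b$. Its support is $S$, and $k=|S|$. With $z$ denoting the unit delay, we set $P=1-\sum_pa_pz^p$ and $Q=\sum_qb_qz^q$.

We regard $w=(y_t,u_t)_{t\in\mathbb Z}$ as one vector, indexed by *sites* $i\in\mathbb Z\times\{y,u\}$. Distances between sites are measured in time, and $\sigma^t$ is the shift that brings time $t$ to the origin. The measurements are

$$\overline w=w+e,\qquad \|e\|_\infty\le\Delta .$$

Different bounds on input and output are reduced to this case by rescaling $u$.

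A model structure is a set $J$ of free parameters, with $S\subseteq J\subseteq\{1,\dots,n\}$. Let $\phi_t(w)\in\mathbb R^J$ list the corresponding regressors in (1). For $\theta\in\mathbb R^J$, let

$$(R_\theta w)_t=y_t-\phi_t(w)^T\theta,\qquad R=R_{\theta^\star}.$$

The exact feasible set is

$$\mathcal D_m=\{\theta\in\mathbb R^J:\ \exists\,w',\ \|\overline w-w'\|_\infty\le\Delta,\ (R_\theta w')_t=0\text{ for }1\le t\le m\}. \tag{2}$$

We call $w'$ a *witness* for $\theta$. Only the set $I_m$ of sites with time in $[1-n,m]$ enters the equations, so it suffices to construct a witness there. If a different $w'$ is allowed for each $t$, we obtain

$$\mathcal C_m=\{\theta\in\mathbb R^J:\ |(R_\theta\overline w)_t|\le\Delta(1+\|\theta\|_1)\text{ for }1\le t\le m\}\supseteq\mathcal D_m. \tag{3}$$

In each orthant, $\mathcal C_m$ is described by $2m$ linear inequalities. In the non-negative orthant, it is the constraint set of Fosson et al. (2021).

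We make the following assumptions.

**A1.** $Q\ne0$, and $P,Q$ are coprime.

**A2.** The entries of $e$ are independent. The density $f_i$ of $e_i$ depends only on the channel, and is continuous and positive on $[-\Delta,\Delta]$.

**A3.** The signal $w$ is stationary, ergodic and independent of $e$, and has finite moments of all orders. No non-trivial finite linear combination of the $u_t$ vanishes almost surely (a.s.).

**A4.** The structure $J$ is identifiable, i.e., $\mathbb E\,\phi_0(w)\phi_0(w)^T$ is non-singular.

For instance, A3 holds for a stable system driven by Gaussian or binary white noise. The distributions serve only for the analysis, since (2) and (3) use nothing but $\Delta$.

A *relation* is a vector $v=R^T\lambda$, where $\lambda\neq0$ is a finitely supported sequence. Equivalently, $v$ lists the coefficients of $(\Lambda P,-\Lambda Q)$ for a Laurent polynomial $\Lambda\ne0$. We denote its support by $T_v$.

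These are all the difference equations satisfied by $w$. Indeed, $P(Fy+Gu)=(FQ+GP)u$ for Laurent polynomials $F,G$, so A1 and A3 give

$$Fy+Gu=0\text{ a.s.}\iff FQ+GP=0\iff (F,G)\text{ is a multiple of }(P,-Q). \tag{4}$$

In particular, $J=S$ satisfies A4, because a relation among its regressors would require both $z\mid\Lambda$ and $\deg\Lambda P\le\deg P$.

The key quantity is

$$d=\min_{\Lambda\ne0}\ \big(\|\Lambda P\|_0+\|\Lambda Q\|_0\big), \tag{5}$$

where $\|\cdot\|_0$ counts non-zero coefficients. In coding theory, $d$ is the free distance of the convolutional code generated by $(P,Q)$; see Giesbrecht et al. (2012) for the related problem of sparse multiples. Equation (1) at $t=0$ is a relation $v^0$ with $k+1$ terms, so $2\le d\le k+1$. We say that (1) is the *unique sparsest equation* if the following holds.

**Condition SP.** Every relation with at most $k+1$ terms is a scalar multiple of a shift of $v^0$.

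## 3. ANALYSIS

We first show that a small change of the parameters can be absorbed by the noise, unless $d$ nearby noise samples are all close to their bounds. We then study these rare configurations.

Assumptions A1–A4 hold unless otherwise stated. For parameter vectors, $\|\cdot\|$ is the $\ell_1$-norm. The letter $C$ denotes constants that do not depend on $m$.

### 3.1 Repairing the noise

Given $L$, link two sites when their distance is at most $L$. The *clusters* of a set of sites are its connected components.

**Lemma 1.** There exist $L$ and $\kappa$, depending only on $(P,Q)$, with the following properties.

(a) The support of a $d$-term relation is a single cluster, and it determines the relation up to a scalar. Hence there are finitely many such relations, up to shifts and scalars.

(b) Let $U$ be a finite set of sites, each of whose clusters has at most $d$ sites and is not the support of a relation. Let $\|\theta-\theta^\star\|\le1/\kappa$. Then, for every bounded $\beta\in\mathbb R^{\mathbb Z}$ and every $x\in\mathbb R^U$, there is $\zeta$ such that

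$$R_\theta\zeta=\beta,\qquad \zeta_U=x,\qquad \|\zeta\|_\infty\le\kappa\max\{\|\beta\|_\infty,\|x\|_\infty\}.$$

**Proof.** By A1 and Bézout's identity, there is a finite convolution operator $X$ with $RX=I$, as in Massey and Sain (1968). Put $\Pi=I-XR$. Then $R\Pi=0$, and $\Pi\zeta=\zeta$ whenever $R\zeta=0$. A finitely supported $v\neq0$ is a relation if and only if $\Pi^Tv=0$. Choose $r\ge1$ such that $\Pi_{ij}=0$ for sites at distance greater than $r$, and let $L=4r$.

(a) The restrictions of a relation to the clusters of its support have disjointly supported images under $\Pi^T$. Each restriction is therefore a relation, and minimality leaves only one cluster. Two non-proportional relations on the same $d$ sites would have a non-zero combination with fewer terms.

(b) For a cluster $T$ of $U$, the rows of $\Pi$ indexed by $T$ are linearly independent and supported within distance $r$ of $T$. Hence there is a linear map $E_T$ such that $E_Tx$ equals $x$ on $T$, is annihilated by $R$, and is supported within distance $2r$ of $T$. These supports are disjoint for different clusters. Since clusters have finitely many shapes, the maps $E_T$ can be chosen uniformly bounded. Thus

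$$(\beta,x)\mapsto X\beta+\sum_TE_T\big(x_T-(X\beta)_T\big)$$

is a right inverse of $\zeta\mapsto(R\zeta,\zeta_U)$, with $\ell_\infty$ operator norm at most a constant $\kappa/2$. The operator norm of $R_\theta-R$ is at most $\|\theta-\theta^\star\|\le1/\kappa$. A Neumann series gives a right inverse at $\theta$ with norm at most $\kappa$. ∎

The next lemma handles a cluster that does support a relation.

**Lemma 2.** Let $v\in\mathbb R^T$ have non-zero entries, let $e\in[-\Delta,\Delta]^T$, and let $0\le\mu\le\Delta$. If $\beta\in\mathbb R$ satisfies $|\langle v,e\rangle-\beta|\le(\Delta-\mu)\|v\|_1$, then there is $x\in\mathbb R^T$ with

$$\langle v,x\rangle=\beta,\qquad\|e-x\|_\infty\le\Delta-\mu,\qquad\|x\|_\infty\le\frac{|\beta|+2\mu\|v\|_1}{\min_i|v_i|}.$$

**Proof.** Clip $e$ to the cube of radius $\Delta-\mu$, obtaining $e'$. Move from $e'$ toward the appropriate vertex $\pm(\Delta-\mu)\operatorname{sgn}v$, until a point $e''$ with $\langle v,e''\rangle=\langle v,e\rangle-\beta$ is reached. All the numbers $v_i(e_i''-e_i')$ have the same sign, so $\sum_i|v_i||e_i''-e_i'|\le|\beta|+\mu\|v\|_1$. Take $x=e-e''$. ∎

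Let $U(\tau)=\{i\in I_m:|e_i|\ge\Delta-\tau\}$. For fixed $j$ and $W$, A2 and a union bound give

$$\Pr\big(\text{some window of length }W\text{ contains }j\text{ sites of }U(\tau)\big)\le Cm\tau^j. \tag{6}$$

This leads to a finite-sample result. Let $\mathcal B_\rho=\{\theta\in\mathbb R^J:\|\theta-\theta^\star\|\le\rho\}$.

**Proposition 1.** Assume only A1 and A2. Let $M>0$ and $\rho\le\min\{1/\kappa,\frac12\min_{j\in S}|\theta_j^\star|\}$. Each statement below holds simultaneously for all solutions $w$ of (1) bounded by $M$ on $I_m$, with $C$ independent of $M$ and $\rho$.

(a) With probability at least $1-Cm(M\rho)^d$, we have $\mathcal B_\rho\subseteq\mathcal D_m$.

(b) If $J=S$ and SP holds, then, with probability at least $1-Cm(M\rho)^{d+1}$, we have $\mathcal C_m\cap\mathcal B_\rho=\mathcal D_m\cap\mathcal B_\rho$.

**Proof.** For $\theta\in\mathcal B_\rho$, let $\beta_t=\phi_t(w)^T(\theta-\theta^\star)$ for $1\le t\le m$, and $\beta_t=0$ otherwise. Then $\|\beta\|_\infty\le M\rho$. The signal $w+\zeta$ is a witness whenever $R_\theta\zeta=\beta$ and $|e_i-\zeta_i|\le\Delta$ on $I_m$.

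(a) Let $U=U(\kappa M\rho)$. By (6), with the stated probability, all its clusters have fewer than $d$ sites. Lemma 1 with $x=0$ gives a $\zeta$ that vanishes on $U$ and is bounded by $\kappa M\rho$ elsewhere. This yields a witness.

(b) Let $\theta\in\mathcal C_m\cap\mathcal B_\rho$ and $U=U(C_1M\rho)$, with $C_1$ fixed below. By (6), with the stated probability, all clusters have at most $d$ sites. By SP, a cluster that supports a relation is a shift $T_{v^0}+t$.

Since $J=S$, the coefficient vector $v$ of $(R_\theta\,\cdot)_t$ has exactly this support, and its non-zero entries are bounded away from zero. Moreover,

$$|\langle v,e\rangle-\beta_t|\le\Delta\|v\|_1 .$$

For $1\le t\le m$ this is the inequality in (3), and for other $t$ it is trivial. On each such cluster, define $x$ by Lemma 2 with $\mu=0$. On the other clusters, put $x=0$.

Delete one site from each cluster that supports a relation, and apply Lemma 1 to the remaining sites. We obtain $\|\zeta\|_\infty\le C_1M\rho$, for a constant $C_1$ that does not depend on $U$. At a deleted site, the identity $\langle v,\zeta\rangle=\beta_t=\langle v,x\rangle$ forces $\zeta_i=x_i$. Hence the noise bound holds both on $U$ and on $I_m\setminus U$. ∎

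***Remark* 1.** Part (a) allows the input to depend on the noise. No bounded experiment, even an adaptive one, can therefore make the feasible set shrink faster than $m^{-1/d}$.

We also need to exclude feasible points far from $\theta^\star$. Let $\mathcal A=\{\theta\in\mathbb R^J:R_\theta w=0\text{ a.s.}\}$ be the affine space of exact models.

**Lemma 3.** Under A1–A3, $\bigcap_m\mathcal C_m=\mathcal A$ a.s. If A4 also holds, then $\sup_{\theta\in\mathcal C_m}\|\theta-\theta^\star\|\to0$ a.s.

**Proof.** Let $\Sigma$ be the support of the distribution of $(y_0,\phi_0(w))$. The pair $(w,e)$ is ergodic. Hence the points $p_t=(\overline y_t,\phi_t(\overline w))$, $t\ge1$, are a.s. dense in $\Sigma+[-\Delta,\Delta]^{1+|J|}$. The compact sets

$$K_m=\{x:\|x\|_1=1,\ |x^Tp_t|\le\Delta\text{ for }1\le t\le m\}$$

therefore decrease to the set of unit vectors orthogonal to $\Sigma$. Now, $\theta\in\mathcal C_m$ if and only if $(1,-\theta)/(1+\|\theta\|)\in K_m$. This proves the first claim. Under A4, $\Sigma^\perp$ is spanned by $(1,-\theta^\star)$, and compactness gives the second claim. ∎

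### 3.2 A Poisson limit

Let $\mathcal V$ contain one $d$-term relation from each class modulo shifts and positive scalars, chosen so that $-\mathcal V=\mathcal V$. It is finite by Lemma 1. If $d=k+1$, we choose it to contain $\pm v^0$.

For $v=R^T\lambda$, define the filtered regressor $\psi_v(w)=-\sum_t\lambda_t\phi_t(w)$. If $R_\theta w'$ vanishes on the support of $\lambda$, then

$$\langle v,w'\rangle=-(\theta-\theta^\star)^T\psi_v(w'). \tag{7}$$

Let $e^v$ be obtained from $e$ by replacing $e_i$ with $\Delta\operatorname{sgn}v_i$ for each $i\in T_v$. Define

$$\mathcal Z_v=\{\zeta:R\zeta=0,\ \|e^v-\zeta\|_\infty\le\Delta\},\qquad\gamma_v(h)=\min_{\zeta\in\mathcal Z_v}h^T\psi_v(w+\zeta). \tag{8}$$

The set $\mathcal Z_v$ contains $0$ and is compact for pointwise convergence. Its elements vanish on $T_v$, because the numbers $v_i\zeta_i$ are non-negative and sum to zero. The random function $\gamma_v$ is positively homogeneous. It is Lipschitz with constant

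$$\Psi=\max_{v\in\mathcal V}\ \sup_{\|\zeta\|_\infty\le2\Delta+1}\|\psi_v(w+\zeta)\|_\infty,$$

which has finite moments of all orders. Finally, let

$$c_v=\frac1{d!}\prod_{i\in T_v}\frac{f_i(\Delta\operatorname{sgn}v_i)}{|v_i|}.$$

Independently for each $v\in\mathcal V$, take a Poisson process $(s_v^{(j)})_{j\ge1}$ on $(0,\infty)$, with mean number $c_vx^d$ of points in $(0,x]$. Attach to its points independent copies $\gamma_v^{(j)}$ of $\gamma_v$. The limit set is

$$Z=\{h:\gamma_v^{(j)}(h)\le s_v^{(j)}\text{ for all }v,j\}=\{g\le1\},\qquad g(h)=\sup_{v,j}\frac{\gamma_v^{(j)}(h)_+}{s_v^{(j)}}. \tag{9}$$

In particular,

$$\Pr(h\in Z)=\exp\Big(-\sum_{v\in\mathcal V}c_v\,\mathbb E\,\gamma_v(h)_+^d\Big). \tag{10}$$

We define a *box version* $\gamma_v^\square,g^\square,Z^\square$ of these objects by three replacements: $d$ by $k+1$, $\mathcal V$ by $\{\pm v^0\}$, and $\mathcal Z_v$ by the box

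$$\{\zeta:\zeta_{T_v}=0,\ \|e^v-\zeta\|_\infty\le\Delta\}. \tag{11}$$

The empirical counterparts are as follows. Let $\delta=m^{-1/d}$, and let $\gamma_{v,t}$ and $\Psi_t$ be computed from $(\sigma^tw,\sigma^te)$. Put

$$s_{v,t}=\Delta\|v\|_1-\langle v,\sigma^te\rangle,\qquad g_m(h)=\max_{v\in\mathcal V,\ 1\le t\le m}\frac{\delta\,\gamma_{v,t}(h)_+}{s_{v,t}} .$$

The slack $s_{v,t}$ is a sum of $d$ independent non-negative variables. By A2,

$$s_{v,t}\text{ has density at most }Cx^{d-1},\qquad \Pr(s_{v,t}\le x)\sim c_vx^d\ \text{ as }x\downarrow0. \tag{12}$$

It is independent of $w$ and of the noise outside $T_v+t$, and hence of $\gamma_{v,t}$.

**Lemma 4.** As continuous functions on the unit sphere, $g_m\to g$ in distribution, and $g$ is a.s. strictly positive. The same holds for the box version. Moreover, for all $v\in\mathcal V$ and $h\neq0$,

$$\mathbb E\,\gamma_v(h)_+^d+\mathbb E\,\gamma_{-v}(h)_+^d>0. \tag{13}$$

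**Proof.** Let $Y_v\ge0$ be functions of $w$ and of the noise outside $T_v$, with $\mathbb EY_v^d<\infty$, and let $Y_{v,t}$ be their shifts. We claim that

$$\Pr(s_{v,t}\ge\delta Y_{v,t}\text{ for all }v\in\mathcal V,\ 1\le t\le m)\to\exp\Big(-\sum_vc_v\mathbb EY_v^d\Big). \tag{14}$$

By (12), replacing $Y_v$ with $\widetilde Y_v$ changes the left side by at most $C\sum_v\mathbb E|Y_v^d-\widetilde Y_v^d|$. We may therefore assume that $Y_v$ is bounded and involves finitely many noise entries.

Condition on $w$. The events $\{s_{v,t}<\delta Y_{v,t}\}$ then have a finite range of dependence, and each has probability $O(1/m)$. By (12) and the ergodic theorem, the sum of their probabilities tends a.s. to $\sum_vc_v\mathbb EY_v^d$. The events for $(v,t)$ and $(-v,t)$ are incompatible for large $m$. Any other two events together force at least $d+1$ noise entries within $O(\delta)$ of the bounds, so their joint probability is $O(\delta/m)$.

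We apply Arratia et al. (1989, Theorem 1). It concerns events of probabilities $p_a$, each independent of the family of events outside its neighborhood. It states that the probability that none occurs differs from $\exp(-\sum_ap_a)$ by at most $\sum p_ap_b+\sum_{a\ne b}p_{ab}$. Both sums run over neighboring pairs, and $p_{ab}$ is the joint probability. Here this error is $O(1/m+\delta)$, which proves (14).

Taking $Y_v=\max_l\gamma_v(h_l)_+/x_l$, for finitely many $h_l$ and $x_l>0$, gives convergence of the finite-dimensional distributions. Taking $Y_v=\Psi/x$ shows that the Lipschitz constants of $g_m$ are tight. The same Poisson computation shows that $g$ is a.s. Lipschitz. The Arzelà–Ascoli theorem gives the stated convergence.

Now fix $h\ne0$. By A4, $h^T\phi_0(w)$ is not a.s. zero. By the middle condition in (4), neither is its filtered version $h^T\psi_v(w)$. After possibly replacing $v$ with $-v$, we have $\Pr(h^T\psi_v(w)>2\eta)>0$ for some $\eta>0$.

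Write $h^T\psi_v(\zeta)=\sum_il_i\zeta_i$, which is a finite sum. On the box (11), which contains $\mathcal Z_v$, this sum is at least $\sum_{i\notin T_v}(l_ie_i-\Delta|l_i|)$. This bound exceeds $-\eta$ with positive probability, independently of $w$. We obtain (13) and its box version.

By continuity, $h$ has a fixed neighborhood on which $\gamma_v$ is positive with positive probability. Almost surely, one of the infinitely many copies in (9) is positive there. Finitely many such neighborhoods cover the sphere. ∎

The definition (8) involves the entire noise sequence. We next approximate it locally from both sides. For an integer $N$, let

$$\mathcal Z_v^{\rm out}=\{\zeta:\|e^v-\zeta\|_\infty\le\Delta+1/N,\ |(R\zeta)_t|\le1/N\text{ for }|t|\le N\}.$$

Let $\mathcal Z_v^{\rm in}$ consist of the $\zeta\in\mathcal Z_v$ supported in $[-N,N]$ such that $|e_i-\zeta_i|\le\Delta-1/N$ whenever $\zeta_i\ne0$. Using these sets in (8) gives functions $\gamma_v^{\rm out}\le\gamma_v\le\gamma_v^{\rm in}$. None of them depends on the noise on $T_v$.

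**Lemma 5.** Almost surely, $\gamma_v^{\rm in}-\gamma_v^{\rm out}\to0$ uniformly on the unit sphere as $N\to\infty$.

**Proof.** All the functions are $\Psi$-Lipschitz, so pointwise convergence suffices. The outer sets are compact and decrease to $\mathcal Z_v$. Hence $\gamma_v^{\rm out}\to\gamma_v$.

Almost surely, all $|e_i|$ are smaller than $\Delta$. Also, there are a.s. arbitrarily long time intervals, arbitrarily far on both sides of the origin, on which $|e_i|\le\Delta/2$.

Fix $\zeta\in\mathcal Z_v$ and $\eta\in(0,1)$. Choose two such intervals that enclose $T_v$ and all the sites entering $\psi_v$. Let $\chi$ be a function of time with values in $[0,1]$, equal to $1$ between the intervals and to $0$ beyond them. We let it vary only inside the intervals, at distance greater than $r$ from their ends. Since $\Pi\zeta=\zeta$,

$$(\Pi(\chi\zeta))_i-\chi_i\zeta_i=\sum_j\Pi_{ij}(\chi_j-\chi_i)\zeta_j .$$

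This difference vanishes outside the two intervals. If they are long enough and $\chi$ varies slowly enough, it is at most $\eta\Delta/4$ in absolute value inside them. On the other hand, convexity gives

$$|e_i^v-(1-\eta)\chi_i\zeta_i|\le\Delta-\eta(\Delta-|e_i^v|).$$

It follows that $\zeta'=(1-\eta)\Pi(\chi\zeta)$ has finite support, satisfies $R\zeta'=0$, vanishes on $T_v$, and has $|e_i-\zeta_i'|<\Delta$ elsewhere. Thus $\zeta'\in\mathcal Z_v^{\rm in}$ for large $N$. Since $\psi_v(\zeta')=(1-\eta)\psi_v(\zeta)$ and $\eta$ is arbitrary, $\gamma_v^{\rm in}\to\gamma_v$. ∎

### 3.3 The limit of the feasible set

We now have the tools to describe both sets.

**Theorem 1.** Under A1–A4, as $m\to\infty$,

$$m^{1/d}(\mathcal D_m-\theta^\star)\to Z,\qquad m^{1/(k+1)}(\mathcal C_m-\theta^\star)\to Z^\square,$$

in distribution with respect to the Hausdorff distance. Both limits are a.s. compact neighborhoods of the origin.

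**Proof.** The last assertion follows from Lemma 4. Let $H_m=(\mathcal D_m-\theta^\star)/\delta$. We prove that, for each $\alpha\in(0,1)$, with probability tending to one,

$$\{h:\|h\|\le1/\alpha,\ g_m(h)\le1-\alpha\}\subseteq H_m\subseteq\{h:g_m(h)\le1+\alpha\|h\|\}. \tag{15}$$

This is sufficient. By Lemma 4, if $c>0$ is small and $m$ is large, then $g_m(h)\ge c\|h\|$ for all $h$ with probability close to one. For $\alpha<c$, (15) then places $H_m$ between the dilations of $\{g_m\le1\}$ by $1-\alpha$ and by $(1-\alpha/c)^{-1}$. The map $g\mapsto\{g\le1\}$ is continuous at strictly positive functions, so the convergence follows.

*Step 1: a good event.* Call a pair $(v,t)$, with $1\le t\le m$, *active* if $s_{v,t}\le B\delta$. Set

$$\tau=m^{-1/(d+1/2)},\qquad M=(\tau/\delta)^{1/2},\qquad U=U(\tau).$$

Then $m\tau^{d+1}\to0$ and $\delta M=o(\tau)$. We choose large constants $B$, $N$ and $M_0$, in this order. We require that $N\ge n+dL$, and that $[-N,N]$ contain the supports of $v$, $\lambda$ and $\psi_v$ for every $v\in\mathcal V$. For large $m$, the following properties hold with probability arbitrarily close to one.

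* **E1.** Every pair has $s_{v,t}\ge\delta/B$. Every inactive pair has $\delta\Psi_t\le\alpha s_{v,t}/2$.
* **E2.** For every active pair, $\gamma_{v,t}^{\rm in}-\gamma_{v,t}^{\rm out}\le\alpha^2/(2B)$ on the unit sphere, and $|w_i|\le M_0$ within distance $2N$ of $t$.
* **E3.** No active time and no site of $U$ lies within $10N$ of time $1$ or time $m$. No window of length $10N$ contains $d+1$ sites of $U$.
* **E4.** We have $|w_i|\le M$ on $I_m$, and $(M_0+2\Delta)\|\theta-\theta^\star\|\le1/N$ for all $\theta\in\mathcal C_m$.

Indeed, by (12), the expected number of exceptions to E1 is at most

$$CB^{-d}+C\,\mathbb E\big[(2\Psi/\alpha)^d\,\mathbf 1_{\{\Psi>\alpha B/2\}}\big],$$

which is small for large $B$. By independence, the expected number of exceptions to E2 is at most $CB^d$ times the largest probability that a fixed pair violates its conclusion. This is small by Lemma 5 and the choice of $M_0$. Property E3 follows from (6), together with a union bound over the boundedly many positions near the ends. Property E4 follows from the moment assumption and Lemma 3.

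*Step 2: the outer inclusion.* Let $h\in H_m$, and let $w'=w+\zeta$ be a witness for $\theta=\theta^\star+\delta h$. Consider an active pair $(v,t)$. The vectors $\sigma^te$ and $(\sigma^te)^v$ differ by at most $CB\delta\le1/N$ in each entry. For $|t'-t|\le N$, properties E2 and E4 give

$$|(R\zeta)_{t'}|=|\phi_{t'}(w')^T(\theta-\theta^\star)|\le1/N.$$

Hence $\sigma^t\zeta$ belongs to the outer set of this pair. By (7) and $\|e-\zeta\|_\infty\le\Delta$,

$$\delta\gamma_{v,t}^{\rm out}(h)\le\delta h^T\psi_v(\sigma^tw')=-\langle v,\sigma^t\zeta\rangle\le s_{v,t}.$$

With E1 and E2, this yields $\delta\gamma_{v,t}(h)/s_{v,t}\le1+\alpha\|h\|$. For an inactive pair, the same ratio is at most $\alpha\|h\|/2$ by E1.

*Step 3: changing the noise near the active pairs.* Let $\|h\|\le1/\alpha$ and $g_m(h)\le1-\alpha$. For each active pair $(v,t)$, take a minimizer in the definition of $\gamma_{v,t}^{\rm in}(h)$, and place it around time $t$. Let $\zeta^\circ$ be the sum of these signals, and put $w^\circ=w+\zeta^\circ$.

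For an active pair and large $m$, we have $T_v+t\subseteq U$. By E3, no other site of $U$ lies within $5N$ of $t$. Since $(v,t)$ and $(-v,t)$ cannot both be active, distinct active pairs are more than $4N$ apart, and the summands have disjoint supports. Consequently,

$$Rw^\circ=0,\qquad\zeta^\circ_U=0,\qquad|e_i-\zeta_i^\circ|\le\Delta-\tau\ \text{ on }I_m\setminus U. \tag{16}$$

Furthermore, every pair satisfies

$$\delta h^T\psi_v(\sigma^tw^\circ)\le(1-\alpha/2)s_{v,t}\le s_{v,t}-\frac{\alpha\delta}{2B}. \tag{17}$$

For an active pair, the first inequality follows from $g_m(h)\le1-\alpha$, E1 and E2. For an inactive pair, the left side is at most $\delta\Psi_t/\alpha\le s_{v,t}/2$.

*Step 4: the inner inclusion.* By E3, all clusters of $U$ have at most $d$ sites. Suppose that one of them is $T_v+t$, with $v\in\mathcal V$. Then $t$ is more than $N$ away from the ends of the record. Put $\beta_{v,t}=-\delta h^T\psi_v(\sigma^tw^\circ)$. Applying (17) to $v$ and $-v$ gives

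$$|\langle v,\sigma^te\rangle-\beta_{v,t}|\le(\Delta-\mu)\|v\|_1,\qquad\mu=\frac{\alpha\delta}{2B\|v\|_1}.$$

Lemma 2 provides values $x=O(\delta M)$ on this cluster, with $\langle v,\sigma^tx\rangle=\beta_{v,t}$ and $|e_i-x_i|\le\Delta-\mu$. Put $x=0$ on the other clusters.

Delete one site from each cluster that supports a relation. Apply Lemma 1 at $\theta=\theta^\star+\delta h$, with right-hand side $\delta h^T\phi_t(w^\circ)$ for $1\le t\le m$, and zero otherwise. We obtain $\zeta$ with $\|\zeta\|_\infty=O(\delta M)=o(\tau)$, such that $w'=w^\circ+\zeta$ satisfies the $m$ equations.

By (16), $w'$ respects the noise bound on $I_m$, except possibly at the deleted sites. On a cluster containing such a site, (7) gives

$$\langle v,\sigma^t\zeta\rangle=-\delta h^T\psi_v(\sigma^tw')=\beta_{v,t}+O(\delta^2M).$$

At the deleted site, $\zeta_i$ thus differs from $x_i$ by $O(\delta^2M)=o(\mu)$, so the bound holds there too. All these estimates are uniform in $h$. Hence $h\in H_m$, and (15) is proved.

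*Step 5: the set $\mathcal C_m$.* Now let $\delta=m^{-1/(k+1)}$ and $\theta=\theta^\star+\delta h$. Suppose that $\theta$ and $\theta^\star$ have the same signs on $S$. For $v=\pm v^0$, the inequality $\pm(R_\theta\overline w)_t\le\Delta(1+\|\theta\|)$ is equivalent to

$$\delta\gamma_{v,t}^\square(h)+\delta\sum_{j\in S}h_j\big(\mp\phi_t(e)_j-\Delta\operatorname{sgn}\theta_j^\star\big)\le s_{v,t}.$$

The $j$th bracket is at most $s_{v,t}/|\theta_j^\star|$ in absolute value. The inequality therefore reads

$$\delta\gamma_{v,t}^\square(h)\le\big(1+O(\|\theta-\theta^\star\|)\big)s_{v,t},$$

uniformly in $t$. Together with Lemma 3, this gives the box version of (15). ∎

***Remark* 2.** Step 2 uses only Lemma 3 and blocks of $2N+1$ consecutive equations. Suppose that (2) is relaxed by allowing a separate witness for each window of $W_m$ consecutive equations. If $W_m\to\infty$, however slowly, the relaxed set has the same limit $Z$.

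### 3.4 Exactness of the polytope

The two limits can now be compared, which gives the main result.

**Theorem 2.** Assume A1–A4. If $J=S$ and SP holds, then

$$\Pr(\mathcal D_m=\mathcal C_m,\text{ and this set is a convex polytope})\to1 .$$

In every other case, $\limsup_m\Pr(\mathcal D_m=\mathcal C_m)<1$.

**Proof.** Let $J=S$ and let SP hold, so that $d=k+1$. Take $M=m^\eta$ and $\rho=m^{\eta-1/d}$, with $0<\eta<1/(2d(d+1))$. With probability tending to one, $w$ is bounded by $M$ on $I_m$, and $\mathcal C_m\subseteq\mathcal B_\rho$ by Theorem 1. Since $m(M\rho)^{d+1}\to0$, Proposition 1(b) gives the equality. The ball $\mathcal B_\rho$ lies in one orthant, so the set is a polytope.

Conversely, suppose that the probability of equality tends to one along a subsequence. By Theorem 1, $d=k+1$, and $Z$ and $Z^\square$ have the same distribution. By (10), for every $h$,

$$\sum_{v\in\mathcal V}c_v\,\mathbb E\,\gamma_v(h)_+^d=\sum_{v=\pm v^0}c_v\,\mathbb E\,\gamma_v^\square(h)_+^d .$$

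For $v=\pm v^0$, we have $\gamma_v\ge\gamma_v^\square$. Any further pair $\pm v\in\mathcal V$ would add a positive amount by (13). Thus $\mathcal V=\{\pm v^0\}$, which is SP, and

$$\gamma_v(h)_+=\gamma_v^\square(h)_+\ \text{ a.s., for }v=\pm v^0\text{ and every }h. \tag{18}$$

Suppose that there is $j\in J\setminus S$. Let $i\notin T_{v^0}$ be the site such that $\phi_0(w)_j=w_i$. By A4, there are a sign $\omega$ and $\eta\in(0,\Delta)$ with $\Pr(\omega w_i>\eta)>0$. Let $v=-v^0$, and let $h$ be $\omega$ times the $j$th coordinate vector. Then

$$h^T\psi_v(w+\zeta)=\omega(w_i+\zeta_i),\qquad\gamma_v^\square(h)=\omega w_i+\omega e_i-\Delta.$$

Since $v^0$ involves both channels, some shift $v'$ of $\pm v^0$ has $\omega v_i'>0$. Every $\zeta\in\mathcal Z_v$ satisfies $\langle v',\zeta\rangle=0$ and vanishes on $T_v$. Therefore

$$|v_i'|\,\omega\zeta_i\ge-\sum_{l\notin T_v\cup\{i\}}\big(v_l'e_l+\Delta|v_l'|\big).$$

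Consider the events that the right side is at least $-\eta|v_i'|$, that $\omega e_i\le0$, and that $\omega w_i>\eta$. They are independent, and each has positive probability. On their intersection,

$$\gamma_v(h)\ge\omega w_i-\eta>\max\{0,\gamma_v^\square(h)\},$$

which contradicts (18). Hence $J=S$. ∎

The next result shows that SP is the typical case.

**Proposition 2.** For every support $S$ containing an input lag, A1 and SP hold for Lebesgue-almost every $\theta^\star\in\mathbb R^S$.

**Proof.** Fix the exponents of two non-zero polynomials $P',Q'$, with at most $k+1$ terms in total and $P'(0)=1$. The pairs having a common complex root form a semialgebraic set of dimension at most $k-1$. Indeed, once $P'$ and all but one coefficient of $Q'$ are fixed, the last coefficient has finitely many possible values.

If A1 fails, then $(P,Q)$ is such a pair. If A1 holds and SP fails, then $(P,Q)$ is obtained by reducing such a pair to lowest terms. This reduction is a semialgebraic map, and semialgebraic maps do not increase dimension, see Bochnak et al. (1998, Section 2.8). There are countably many choices of exponents, so the exceptional set has measure zero in $\mathbb R^k$. ∎

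***Remark* 3.** In the exact case, $\gamma_{\pm v^0}(h)=\mp h^T\phi_0(w)$, so $Z$ is cut out by a Poisson process of hyperplanes. For uniform noise, (10) becomes

$$\Pr(h\in Z)=\exp\left(-\frac{\mathbb E|h^T\phi_0(w)|^{k+1}}{(k+1)!\,(2\Delta)^{k+1}\prod_{j\in S}|\theta_j^\star|}\right).$$

Integration over $h$ gives the expected volume of $Z$. An input designed to minimize this volume is thus judged by the absolute moments of order $k+1$ of the regressor.

## 4. ALGORITHMS AND EXAMPLES

Theorem 2 requires the true support. In this section, we show that the concave functional of Fosson et al. (2021) provides it, and we work out two examples.

### 4.1 Variable selection followed by linear programming

Let $J=\{1,\dots,n\}$. We no longer assume A4, which fails when both orders are overestimated. Let $O=\mathbb R^n$, or $O=\mathbb R^n_+$ if $\theta^\star$ is known to be non-negative. Consider

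$$\mathcal P_1:\ \min_{\theta\in\mathcal C_m\cap O}\|\theta\|_1,\qquad\qquad\mathcal P_{\log}:\ \min_{\theta\in\mathcal C_m\cap O}\sum_{j=1}^n\log(1+|\theta_j|/\epsilon).$$

**Algorithm 1.**

1. Compute a global solution $\widehat\theta$ of $\mathcal P_{\log}$.
2. Keep the set $\widehat S$ of indices where $|\widehat\theta_j|$ exceeds a fixed threshold in $(0,\min_{j\in S}|\theta_j^\star|)$.
3. Form (3) with $J=\widehat S$, in the orthant of $\widehat\theta$. Minimize and maximize each parameter over it by LP.

**Proposition 3.** Assume A1–A3, with any $\Delta>0$.

(a) If SP holds, there is $\epsilon_0>0$, depending only on $(P,Q,n_a,n_b)$, such that, for $\epsilon<\epsilon_0$, all solutions of $\mathcal P_{\log}$ converge a.s. to $\theta^\star$. With probability tending to one, Algorithm 1 returns $S$ and the exact range of each parameter over the set (2) with $J=S$.

(b) Let $\|\theta^\star\|_1<1$, $a_p\ne0$, $n_a\ge p+\deg P$ and $n_b\ge p+\deg Q$. Then the estimates of $a_p$ given by $\mathcal P_1$ converge a.s. to zero.

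**Proof.** Both objectives are continuous and coercive. By Lemma 3, the closed sets $\mathcal C_m\cap O$ decrease to $\mathcal A\cap O$. Hence the solutions are bounded, and they accumulate only at minimizers over $\mathcal A\cap O$.

(a) We use the vertex argument of concave programming, see Rinaldi et al. (2010). The log functional is strictly concave on each orthant. Each minimizer is therefore a vertex of the intersection of $\mathcal A$ with an orthant. These vertices form a finite set that does not depend on $\epsilon$.

After division by $\log(1/\epsilon)$, the functional tends pointwise to $\|\theta\|_0$ as $\epsilon\to0$. By (4) and SP, every point of $\mathcal A$ other than $\theta^\star$ has more than $k$ non-zero entries. Thus $\theta^\star$ is the only minimizer for small $\epsilon$. The selected support and signs are a.s. correct for large $m$, and Theorem 2 applies.

(b) Let $\theta\in\mathcal A\cap O$. In the corresponding model, replace $y_{t-p}$ by its expression from (1). The conditions on the orders ensure that the result is again a point of $\mathcal A\cap O$. Its norm is at most $\|\theta\|_1-|\theta_p|(1-\|\theta^\star\|_1)$. Hence every minimizer has $\theta_p=0$. ∎

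Proposition 3 concerns global solutions. We do not prove that $\ell_1$ reweighting reaches them.

### 4.2 Examples

First, let $y_t=ay_{t-p}+bu_{t-q}$, with $0<|a|<1$ and $b\ne0$. If $\Lambda$ is not a monomial, both $\Lambda P$ and $\Lambda Q$ have at least two terms. Hence SP holds and $d=3$, however large the lags are. On the true support, the exact set is a convex polygon with probability tending to one, and its diameter is of order $m^{-1/3}$. If $|a|+|b|<1$, $n_a\ge2p$ and $n_b\ge p+q$, then $\mathcal P_{\log}$ finds this support, whereas $\mathcal P_1$ loses the parameter $a$.

Second, take coprime integers $p,q\ge2$, and let

$$P=\sum_{j=0}^{p-1}(z/2)^j,\qquad Q=z\sum_{j=0}^{q-1}(z/2)^j.$$

This system is stable and satisfies A1, with $k+1=p+q$. Multiplication by $1-z/2$ leaves four terms. No multiple of $P$ or $Q$ is a monomial, so $d=4$. By Theorem 1, the exact set shrinks as $m^{-1/4}$, while the polytope shrinks only as $m^{-1/(p+q)}$. A hidden sparse equation can thus make the outer bound arbitrarily conservative.

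## 5. CONCLUSION

For long records, the sparsest difference equations of a system govern its EIV feasible set. Their number of terms gives the convergence rate, and they generate the Poisson limit of the set. When the model is the unique sparsest equation and has no superfluous parameters, the bilinear problem reduces exactly to linear programming, with probability tending to one. The log functional recovers this structure. For $d\ge3$, hard guarantees shrink more slowly than the $m^{-1/2}$ error of statistical EIV estimators, see Söderström (2007).

The results concern a fixed system and independent noise that reaches its bounds. The record length needed may grow rapidly with $k$, and the compressed regime $m<n$ is not covered by the limit theorems.
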